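\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{The exact capacity of superposition at every sparsity exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many neurons the best dictionary needs in a standard model of superposition.
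A Bernoulli vector $x\in\{0,1\}^n$ of expected sparsity $k=n^{\theta+o(1)}$ is encoded by $W\in\bR^{d\times n}$, and its support is estimated by that of $\ReLU(W^\top Wx+b)$.
A theorem of Ivanitskiy, Jasper, King and Mixon gives recovery for incoherent tight frames when $d\approx8k\log n$.
We prove that for every $\theta\in(0,1)$, the least $d$ for which some $W$ and $b$ make the expected number of errors vanish is
\[
(1+o(1))\cdot\min\big\{2(1+\sqrt\theta)^2,\ 6.1765\ldots\big\}\cdot k\log n.
\]
The lower bound assumes nothing about $W$ or $b$.
For nearly tight dictionaries that satisfy a weak coherence condition, we also prove that the probability of recovery tends to zero below this threshold.
Thus, incoherent tight frames such as equiangular tight frames are optimal when $\theta\leq0.5735\ldots$, and at this exponent a phase transition hands the optimum to sparse dictionaries.
Our main tool is a version of the Welch bound that controls both tails of the interference instead of its variance.
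\end{abstract}

\section{Introduction}

What is the best way to store many features in few neurons?
A natural guess is to make the feature vectors as close to orthogonal as possible, and trained toy networks often do something of the kind~\cite{Anthropic22}.
Another guess comes from hashing: give each feature a few neurons, and tolerate the occasional collision~\cite{Bloom}.
Either design can be analyzed on its own, but such an analysis cannot exclude a third design that beats both.
In this paper, we optimize over all dictionaries, and we find that one of these two guesses is always correct.

\subsection{Superposition in neural networks}

We use the support recovery version~\cite{IJKM} of the toy model in~\cite{Anthropic22}.
There are $n$ features and $d$ neurons, and feature $i$ is represented by the column $w_i$ of a \emph{dictionary} $W\in\bR^{d\times n}$.
The entries of $x\in\{0,1\}^n$ are independent $\operatorname{Bernoulli}(p)$ variables, so $k:=pn$ features are active on average.
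Given a bias $b\in\bR^n$, the network outputs
\[
\hat x:=\ReLU(W^\top Wx+b).
\]
We write $\err(W,b)$ for the number of indices that belong to exactly one of $\operatorname{supp}(x)$ and $\operatorname{supp}(\hat x)$.
Support recovery is the event $\err(W,b)=0$.
As in~\cite{IJKM}, we put
\[
\alpha:=\min_i\|w_i\|^2,
\qquad
\mu:=\max_{i\neq j}|\ip{w_i}{w_j}|.
\]
Logarithms are natural, the norm of a matrix is its spectral norm, and $\circ$ is the entrywise product.

\subsection{Variance is only part of the story}

Errors are caused by the \emph{interference} $\sum_{j\neq i}\ip{w_i}{w_j}x_j$.
The Welch bound~\cite{Welch} says that a positive semidefinite matrix $H$ of rank at most $d$ satisfies
\begin{equation}\label{eq:welch}
\sum_{i,j}H_{ij}^2\geq\frac{(\tr H)^2}{d}.
\end{equation}
For unit vectors, this makes the average variance of the interference at least about $k/d$, a value attained by tight frames.
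However, getting all $n$ features right is a question of large deviations, and the two tails play different roles.
The upper tail threatens about $n$ inactive features, while the lower tail threatens only $k$ active ones.
A dictionary might profit by skewing the interference, perhaps differently for different features and with very different column norms.
We will account for all such strategies at once.

\subsection{Outline}

Section~\ref{sec:model} compares our question with earlier work.
In Section~\ref{sec:main}, we state our main result (Theorem~\ref{thm:main}) and construct optimal dictionaries.
Section~\ref{sec:welch} contains the key deterministic inequality (Proposition~\ref{prop:welch}).
We use it in Section~\ref{sec:b} to bound the expected number of errors for every dictionary, and in Section~\ref{sec:c} to bound the probability of recovery.

\section{Models of Superposition}\label{sec:model}

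\subsection{The existing approach: Fix the dictionary}

Our starting point is Theorem~1(a) of Ivanitskiy, Jasper, King and Mixon~\cite{IJKM}.
It provides a bias for which recovery has probability at least $1-\varepsilon$ whenever
\begin{equation}\label{eq:source}
p\|W\|^2\leq\frac{\alpha}{8\log(2n/\varepsilon)}-\frac\mu6.
\end{equation}
The proof is a union bound, so it actually gives $\bE\err(W,b)\leq\varepsilon$.
Since $\|W\|^2\geq\alpha n/d$, condition~\eqref{eq:source} requires $d\geq8k\log n$.

For Gaussian dictionaries, a better threshold is known.
The quantity $2k(\sqrt{\log n}+\sqrt{\log k})^2$ arises in the analysis of the maximum correlation estimator by Fletcher, Rangan and Goyal~\cite{FRG}.
Recently, Li, Lin, Shi, Jiang, Gao and Han~\cite{BallBox} obtained sharp Gaussian thresholds for general layers of threshold gates.
They study two criteria, $\bE\err\to0$ and $\bP\{\err=0\}\to1$, which can have different thresholds.
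Their lower bounds are for Gaussian dictionaries, and so they leave open whether another dictionary does better.

\subsection{Our approach: Optimize over dictionaries}

We consider the same two criteria, but we let $W$ vary.
For the expected number of errors, we find the sharp threshold over all $W$ and $b$.
For the probability of recovery, we find the same threshold over a class that contains every dictionary satisfying~\eqref{eq:source}.
We do not settle the probability criterion outside this class.
Our lower bounds use the fact that the decoder is $W^\top$, as it is in~\cite{Anthropic22,IJKM}.

\subsection{Related work}

The sufficiency of $d=O(k\log n)$ for random dictionaries appears in hyperdimensional computing~\cite{TDR,CUY} and in recent work of Vompa~\cite{Vompa}.
For worst-case supports, Garg, Kleinberg and Peng~\cite{GKP} prove a lower bound for arbitrary dictionaries that is nearly quadratic in $k$; it does not apply to random supports.

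Our constructions are of standard types: random sign matrices, and a centered version of the sparse codes behind Bloom filters and superimposed codes~\cite{Bloom,KS,TDR,CUY}.
Our contribution is the matching converse at every exponent $\theta\in(0,1)$.
It draws on several classical ideas.
Positivity of entrywise powers of a Gram matrix underlies the bounds in~\cite{Welch,DGS}, and the high powers in Lemma~\ref{lem:spread} are used as in~\cite{Welch,Alon}.
We estimate tails by Cram\'er's change of measure, and we pass from expectations to probabilities by a truncated second moment argument.

\section{Random Support Model}\label{sec:main}

Define
\[
C_*:=4\min_{z>0}\frac{e^z-1}{z^2}=6.1765\ldots,
\qquad
C(\theta):=\min\big\{2(1+\sqrt\theta)^2,\ C_*\big\}.
\]
The two branches meet at $\theta_*:=(\sqrt{C_*/2}-1)^2=0.5735\ldots$.

\begin{theorem}\label{thm:main}
Fix $\theta\in(0,1)$ and $\eta>0$, and let $n\to\infty$ with $k=pn=n^{\theta+o(1)}$.
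\begin{itemize}
\item[(a)]
If $d\geq(C(\theta)+\eta)k\log n$, then there exist $W\in\bR^{d\times n}$ and $b\in\bR^n$ with $\bE\err(W,b)\to0$.
One may take $W$ to have unit columns, $p\|W\|^2=O(1/\log n)$ and $\mu=O(1/\log n)$.
\item[(b)]
If $d\leq(C(\theta)-\eta)k\log n$, then uniformly over all $W\in\bR^{d\times n}$ and $b\in\bR^n$,
\[
\bE\err(W,b)\geq n^{\Omega(1)}.
\]
\item[(c)]
If $d\leq(C(\theta)-\eta)k\log n$ and $W\in\bR^{d\times n}$ satisfies $\alpha>0$ and
\begin{equation}\label{eq:class}
p\|W\|^2=O\Big(\frac{\alpha}{\log n}\Big),
\qquad
\mu=o\Big(\frac{\alpha}{\sqrt{\log n\,\log\log n}}\Big),
\end{equation}
then $\sup_b\bP\{\err(W,b)=0\}\to0$.
\end{itemize}
\end{theorem}

\begin{rem}
The theorem identifies the best possible replacement for the constant $8$ in the dimension bound of~\cite{IJKM}.
For example, it is $9/2$ when $n=k^4$ and $3+2\sqrt2$ when $n=k^2$.
For $d$ of order $k\log n$, the first condition in~\eqref{eq:class} says that $W$ is nearly tight in the sense that $\|W\|^2=O(\alpha n/d)$.
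Both conditions follow from~\eqref{eq:source}, and both hold for the dictionaries in~(a).
\end{rem}

\begin{rem}
Let $W$ be any unit norm tight frame with $\mu=o(1/\log n)$, such as an equiangular tight frame.
Put $t:=1/(1+\sqrt\theta)$ and $b_i:=-t-p\sum_{j\neq i}\ip{w_i}{w_j}$.
Applying Bernstein's inequality as in~\cite{IJKM} gives
\[
\bE\err(W,b)\leq n\exp\Big(-\frac{t^2}{2k/d+2\mu/3}\Big)+k\exp\Big(-\frac{\theta t^2}{2k/d+2\mu/3}\Big),
\]
which vanishes when $d\geq(2(1+\sqrt\theta)^2+\eta)k\log n$.
By~(b), these frames are asymptotically optimal among all dictionaries for the expected-error criterion when $\theta\leq\theta_*$.
\end{rem}

From now on, we write $L:=\log n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $q$ unit vectors in $\bR^{q-1}$ with pairwise inner product $-1/(q-1)$.
Form each $w_i$ by concatenating $m$ independent uniform choices of these vectors and dividing by $\sqrt m$.
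This uses $d_0:=m(q-1)$ dimensions, and we pad with zeros.
If $h_{ij}$ counts the blocks in which $w_i$ and $w_j$ agree, then
\[
\ip{w_i}{w_j}=\frac{qh_{ij}/m-1}{q-1}.
\]
In both cases below, $d_0$ has order $kL$.
Since $\bE w_iw_i^\top=I/d_0$, the matrix Chernoff bound~\cite[Theorem~1.1]{Tropp} gives
$\bP\{\|W\|^2\geq2n/d_0\}\leq d_0(e/4)^{n/d_0}\to0$.
Put $S:=\operatorname{supp}(x)$.
Then $\big||S|-k\big|\leq k^{2/3}$ with probability $1-o(1/n)$, so we may condition on such an $S$.
By Markov's inequality, it suffices to show that $\bE\err\to0$ on average over $W$, and that $\mu=O(1/L)$ with probability $1-o(1)$.

\medskip\noindent
\textbf{Case I:} $\theta\leq\theta_*$.
Take $q:=2$, $m:=\lceil(C(\theta)+\eta/2)kL\rceil$ and $b_i:=-t$, where $t:=1/(1+\sqrt\theta)$.
Given $w_i$, the interference is a sum of at most $m|S|$ independent signs divided by $m$.
By Hoeffding's inequality, the expected number of errors is at most
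\[
ne^{-t^2m/(2|S|)}+|S|e^{-\theta t^2m/(2|S|)}\to0,
\]
and $\mu=O(\sqrt{L/m})$ with probability $1-o(1)$.

\medskip\noindent
\textbf{Case II:} $\theta>\theta_*$.
Let $z$ attain the minimum defining $C_*$, put $\lambda:=z/(2(e^z-1))$, and fix a small $\zeta>0$.
Take
\[
q:=\lceil k/\lambda\rceil,
\qquad
m:=\Big\lceil\frac{L}{z(1/2-3\zeta)}\Big\rceil,
\qquad
b_i:=-(1-\lambda-\zeta).
\]
Then $d_0=(1+o(1))C_*kL/(1-6\zeta)\leq d$.
With $T_i:=\sum_{j\in S}h_{ij}$, we have $(W^\top Wx)_i=(qT_i/m-|S|)/(q-1)$.
For large $n$, every $i\in S$ is decoded correctly, since $T_i\geq m$.
An error at $i\notin S$ requires $T_i\geq(1-2\zeta)m$.
Here $T_i\sim\operatorname{Binomial}(m|S|,1/q)$, so this has probability at most
\[
\exp\big(m|S|(e^z-1)/q-(1-2\zeta)mz\big)
=\exp\big(-mz(1/2-2\zeta-o(1))\big)=o(1/n).
\]
Finally, $\bP\{h_{ij}\geq h\}\leq(m/q)^h=o(n^{-2})$ for $i\neq j$ and $h:=\lceil3/\theta\rceil$, which gives $\mu=O(1/L)$.
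\end{proof}

\section{A Welch Bound for Large Deviations}\label{sec:welch}

Put $t_*:=\sqrt{2/C_*}$.
Testing $z=1.6$ in the definition of $C_*$ shows that $t_*\geq0.569$.
Throughout this section, we fix
\[
t\in[t_*,1),\qquad s:=1-t,\qquad\delta:=t-s.
\]
We will use the conjugate functions
\[
\psi(z):=e^z-1-z,
\qquad
\varphi(a):=(1+a)\log(1+a)-a,
\]
where $\varphi(-1):=1$.
They satisfy $\psi(z)\geq az-\varphi(a)$ for all $z\in\bR$ and $a\geq-1$.

\begin{definition}
For $r\in(0,1/s)$, put $A_r:=t^2/(1-sr)$ and $B_r:=s/r$, and define
\[
\ell_r(y):=\frac{\psi(A_ry)}{A_r}+\frac{\psi(-B_ry)}{B_r},
\qquad
\kappa(r):=\begin{cases}
\delta+\frac47s(r-1)&\text{if }t\geq\frac{11}{18},\\[2pt]
\delta r^3&\text{if }t<\frac{11}{18}.
\end{cases}
\]
\end{definition}

The pairs $(A_r,B_r)$ are exactly the positive solutions of $t^2/A+s^2/B=1$.
The two terms of $\ell_r$ will measure the effect of one inner product on the two tails of the interference.
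Since $\delta/s=4/7$ at $t=11/18$, the polynomial $\kappa$ has nonnegative coefficients.
Also, $\kappa(r)\leq\kappa(1/s)\leq6$.

Our first lemma bounds $\ell_r$ below by a cubic whose quadratic term does not depend on $r$.
This is the step that needs $t\geq t_*$, and so it is responsible for the phase transition.

\begin{lemma}\label{lem:scalar}
For all $r\in(0,1/s)$ and $y\in\bR$, it holds that $\ell_r(y)\geq\frac12y^2+\frac16\kappa(r)y^3$.
\end{lemma}

\begin{proof}
Abbreviate $A=A_r$, $B=B_r$ and $\kappa=\kappa(r)$, and put $\Delta:=s(r-1)$, so that $1-sr=t-\Delta$.
The function
\[
f(y):=\frac{2\ell_r(y)}{y^2}=2\int_0^1(1-u)\big(Ae^{Auy}+Be^{-Buy}\big)\,du
\]
is convex, with $f(0)=A+B$ and $f'(0)=(A^2-B^2)/3$.
We must show that
\begin{equation}\label{eq:goal}
f(y)\geq1+\kappa y/3.
\end{equation}
We start by collecting four estimates.

First, $A+B\geq1$ by Cauchy--Schwarz, and $f$ increases with each of $A$ and $B$ because $\psi$ is convex.
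If $A<1$, decrease $B$ to $1-A$; otherwise, drop the term involving $B$.
Taking the tangent line at $0$, and then repeating with the roles of $A$ and $B$ exchanged, gives
\begin{equation}\label{eq:tangent}
f(y)\geq1+(2A-1)\frac y3\quad(y\geq0),
\qquad
f(y)\geq1+(1-2B)\frac y3\quad(y\leq0).
\end{equation}
Here, $2A-1=\delta+2\Delta/(1-\Delta/t)$ and $1-2B=\delta+2\Delta/r$.

Second, conjugacy gives
\begin{equation}\label{eq:dual}
\ell_r(y)\geq(a-a')y-\frac{\varphi(a)}A-\frac{\varphi(a')}B\qquad(a,a'\geq-1).
\end{equation}
The function $w\mapsto\varphi(w^2-1)$ has negative fourth derivative on $(0,\infty)$, so Taylor's theorem at $w=1$ yields
\begin{equation}\label{eq:taylor}
\varphi(z+z^2/4)\leq z^2/2+z^3/12\qquad(z\geq-2).
\end{equation}
Choosing $a$ and $a'$ to be the values of $z+z^2/4$ at $z=ty$ and $z=-sy$, we obtain
\begin{equation}\label{eq:middle}
f(y)\geq1+(\delta+\Delta/2)\frac y3\qquad(-2/t\leq y\leq2/s).
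\end{equation}

Third, $t\geq t_*$ means that $e^z-1\geq z^2/(2t^2)$ for $z\geq0$.
Combining this with $\psi(-By)\geq By-1$, and then with $\varphi(y-1)=y\log y-(e^{\log y}-1)$, gives
\begin{equation}\label{eq:critical}
f(y)\geq\frac1{1-sr}-\frac2{By^2}\quad(y>0),
\qquad
\varphi(y-1)\leq\frac{t^2y^2}2\quad(y\geq1).
\end{equation}

Fourth, the derivative of $2\psi(-By)/(By^2)$ is $-2\chi(By)/y^2$, where $\chi(z):=1-2/z+(1+2/z)e^{-z}\leq1$ for $z>0$.
Expanding the other term of $f$ as a power series, we get for $y>0$ that
\begin{equation}\label{eq:slope}
3f'(y)\geq A^2\Big(1+\frac{Ay}2+\frac{3(Ay)^2}{20}\Big)-\frac6{y^2},
\qquad
3f'(-y)\leq\frac{6\chi(Ay)}{y^2}.
\end{equation}
In particular, since $A^2\geq t^4(1+2sr)$,
\begin{equation}\label{eq:slope2}
3f'(y)\geq\frac73t^4(1+2sr)-\frac6{y^2}\qquad\Big(y\geq Y:=\frac7{4t^2}\Big).
\end{equation}
We now treat four cases.
Note that when $t<11/18$, we have $7/18\leq s\leq0.431$ and $0.32\leq\delta/s\leq4/7$.

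\medskip\noindent
\textbf{Case I:} $y\leq0$.
By convexity of $\kappa$, we have $\kappa\geq\delta+\lambda\Delta$, where $\lambda=4/7$ if $t\geq11/18$, and $\lambda=3\delta/s\in[0.96,2]$ otherwise.
If $r\leq1$, then $\kappa\geq\delta+2\Delta/r$, and~\eqref{eq:tangent} applies.
If $r>1$, then~\eqref{eq:middle} covers $y\geq-2/t$.
Since $f$ is convex, it remains to check that $3f'(-2/t)\leq\kappa$.
Put $u:=1-\Delta/t\in(0,1]$.
As $e^{-2/u}/u$ increases on $(0,1]$, estimate~\eqref{eq:slope} gives
\[
3f'(-2/t)\leq\tfrac32t^2\big(1-u+(1+u)e^{-2/u}\big)\leq\tfrac32t^2(1-u)+3e^{-2}t^2u.
\]
Meanwhile, $\delta+\lambda\Delta=(\delta+\lambda t)(1-u)+\delta u$.
So we need $3e^{-2}t^2\leq\delta$ and $\frac32t^2\leq\delta+\lambda t$.
These are convex quadratic inequalities in $t$, and it suffices to check endpoints.
The first holds at $t=0.569$ and $t=1$.
The second holds with $\lambda=0.96$ at $t=0.569$ and $t=11/18$, and with $\lambda=4/7$ at $t=11/18$ and $t=1$.

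\medskip\noindent
\textbf{Case II:} $y>0$ and $r\geq1$.
By~\eqref{eq:tangent}, it suffices to have $\kappa-\delta\leq2\Delta/(1-\Delta/t)$.
This is clear if $t\geq11/18$.
Otherwise, with $h:=r-1$, it follows from
\[
\frac\delta s(3+3h+h^2)\Big(1-\frac{sh}t\Big)
\leq\frac47(3+3h+h^2)\Big(1-\frac{3h}5\Big)
\leq\frac47\Big(3+\frac65h-\frac45h^2\Big)\leq2.
\]

\medskip\noindent
\textbf{Case III:} $y>0$, $r<1$ and $t\geq11/18$.
Here, $\kappa\leq\delta+\Delta/2$, so~\eqref{eq:middle} covers $y\leq2/s$.
Since $2/s\geq Y$, estimate~\eqref{eq:slope2} gives
\[
3f'(2/s)-\kappa\geq\Big(\frac73t^4-\frac32s^2-\delta+\frac47s\Big)+\Big(\frac{14}3t^4-\frac47\Big)sr.
\]
Both parentheses are positive at $t=11/18$ and increase with $t$.
Convexity of $f$ then covers $y\geq2/s$.

\medskip\noindent
\textbf{Case IV:} $y>0$, $r<1$ and $t<11/18$.
Since $sr\leq0.431$ and $t^4\geq0.1048$, estimate~\eqref{eq:slope2} gives
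\[
3f'(Y)\geq t^4\Big(\frac73-\frac{96}{49}+\frac{14}3sr\Big)\geq5.5\,t^4sr\geq\frac47sr\geq\kappa.
\]
So we may assume $y\leq Y\leq5.41$.

Suppose first that $r\geq0.41$.
Then $(\delta/s)(1+r+r^2)\geq1/2$, that is, $\kappa\leq\delta+\Delta/2$, and~\eqref{eq:middle} covers $y\leq2/s$.
For $2/s\leq y\leq5.41$, estimate~\eqref{eq:critical} gives
\[
f(y)-1\geq\frac{sr}{1-sr}-\frac{sr}2\geq sr^3\Big(\frac12+s+s^2\Big)\geq1.04\,sr^3\geq\frac47\cdot\frac{5.41}3sr^3\geq\frac{\kappa y}3.
\]

Now suppose that $r<0.41$.
Then $B\geq0.94$ and $A\leq0.46$, so $1/A\geq2/B$.
Choose $a,a'$ with $a-a'=y$, and put $U:=2\varphi(a)/y^2$ and $V:=2\varphi(a')/y^2$.
If $U\leq t^2$, then~\eqref{eq:dual} gives
\[
f(y)-1\geq\frac{t^2-U}A+\frac{s^2-V}B\geq\frac{2t^2+s^2-2U-V}B\geq\frac{0.83-2U-V}B.
\]
For $y\leq3$, take $a,a'$ to be the values of $z+z^2/4$ at $z=\pm y/2$.
Then~\eqref{eq:taylor} gives $U\leq\frac14+\frac y{48}\leq t^2$ and $2U+V\leq\frac34+\frac y{48}$.
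For $y\geq3$, take $a=y-1$ and $a'=-1$.
Then $U\leq t^2$ by~\eqref{eq:critical}, and $2U+V=(4y\log y-4y+6)/y^2$, which is decreasing and is less than $0.8$ at $y=3$.
Either way, $f(y)-1\geq0.005y/B$ for $y\leq5.41$.
This proves~\eqref{eq:goal}, since $B\kappa/3=\delta sr^2/3\leq\frac7{81}(0.41)^2/3<0.005$.
\end{proof}

Different features will come with different values of $r$, and unequal norms will make two features feel their common inner product on different scales.
The next lemma shows that neither asymmetry helps.

\begin{lemma}\label{lem:pair}
Suppose $y,y',h\in\bR$ have the same sign and $h^2=yy'$.
Then for all $r,r'\in(0,1/s)$,
\[
\ell_r(y)+\ell_{r'}(y')\geq h^2+\tfrac13\kappa(\sqrt{rr'})h^3.
\]
\end{lemma}

\begin{proof}
If $h\geq0$, apply Lemma~\ref{lem:scalar} to both summands, and then apply the AM--GM inequality to corresponding monomials.

Suppose $h<0$, and put $\bar r:=\sqrt{rr'}$.
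Since $B_{\bar r}=\sqrt{B_rB_{r'}}$, applying AM--GM to each term of the power series of $\psi$ gives
\[
\frac{\psi(-B_ry)}{B_r}+\frac{\psi(-B_{r'}y')}{B_{r'}}\geq\frac{2\psi(-B_{\bar r}h)}{B_{\bar r}}.
\]
Let $A$ be the harmonic mean of $A_r$ and $A_{r'}$.
Then $t^2/A=1-s(r+r')/2\leq1-s\bar r$, so $A\geq A_{\bar r}$.
Using the convexity of $\psi$ and $(y+y')/2\leq h<0$, we get
\[
\frac{\psi(A_ry)}{A_r}+\frac{\psi(A_{r'}y')}{A_{r'}}
\geq\frac2A\psi\Big(A\frac{y+y'}2\Big)
\geq\frac{2\psi(Ah)}A
\geq\frac{2\psi(A_{\bar r}h)}{A_{\bar r}}.
\]
Hence $\ell_r(y)+\ell_{r'}(y')\geq2\ell_{\bar r}(h)$, and Lemma~\ref{lem:scalar} finishes the proof.
\end{proof}

For nonzero vectors $w_i$ and $w_j$, we write
\[
g_{ij}:=\frac{\ip{w_i}{w_j}}{\|w_i\|^2},
\qquad
c_{ij}:=\frac{\ip{w_i}{w_j}}{\|w_i\|\|w_j\|}.
\]
We also use $g_{ij}$ when $w_j=0$.

\begin{prop}\label{prop:welch}
Let $w_1,\ldots,w_N\in\bR^d$ be nonzero, let $p,E,D,\sigma>0$, and let $\mathcal P\subseteq[N]^2$ be symmetric.
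Suppose that for each $i$, there exist $\sigma_i^+,\sigma_i^-\in(0,\sigma]$ with
\begin{equation}\label{eq:row}
\frac{t^2E}{\sigma_i^+}+\frac{s^2E}{\sigma_i^-}
+p\sum_{j:(i,j)\in\mathcal P}\bigg(\frac{\psi(\sigma_i^+g_{ij})}{\sigma_i^+}+\frac{\psi(-\sigma_i^-g_{ij})}{\sigma_i^-}\bigg)\leq D.
\end{equation}
Then
\[
2pNE\leq D^2d+16p^2\sum_{(i,j)\notin\mathcal P}\big(|\sigma c_{ij}|^2+|\sigma c_{ij}|^3\big).
\]
\end{prop}

\begin{proof}
Put $\rho_i:=(t^2/\sigma_i^++s^2/\sigma_i^-)^{-1}\leq2\sigma$.
Then $(\sigma_i^+/\rho_i,\sigma_i^-/\rho_i)=(A_{r_i},B_{r_i})$ for some $r_i$, and multiplying~\eqref{eq:row} by $\rho_i$ gives
\[
E+p\sum_{j:(i,j)\in\mathcal P}\ell_{r_i}(\rho_ig_{ij})\leq D\rho_i.
\]
The matrix $H:=(\sqrt{\rho_i\rho_j}\,c_{ij})$ is positive semidefinite of rank at most $d$, and $H_{ij}^2=(\rho_ig_{ij})(\rho_jg_{ji})$.
Summing over $i$ and applying Lemma~\ref{lem:pair}, we obtain
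\[
NE+\frac p2\sum_{(i,j)\in\mathcal P}\Big(H_{ij}^2+\tfrac13\kappa(\sqrt{r_ir_j})H_{ij}^3\Big)\leq D\tr H.
\]
The matrix $(\kappa(\sqrt{r_ir_j}))$ is positive semidefinite because $\kappa$ has nonnegative coefficients.
By the Schur product theorem, the cubic terms have a nonnegative sum over all of $[N]^2$.
Together with~\eqref{eq:welch}, this gives
\[
NE\leq D\tr H-\frac{p(\tr H)^2}{2d}+\frac p2\sum_{(i,j)\notin\mathcal P}\big(H_{ij}^2+2|H_{ij}|^3\big).
\]
The first two terms on the right total at most $D^2d/(2p)$, and $|H_{ij}|\leq2|\sigma c_{ij}|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}\label{sec:b}

We will use Proposition~\ref{prop:welch} to show that a positive fraction of the features are vulnerable to interference, whatever the bias.
Put $t:=\max\{1/(1+\sqrt\theta),t_*\}$ and $s:=1-t$, so that $C(\theta)=2/t^2$ and $s^2/t^2\leq\theta$.
Fix a small $\zeta\in(0,1)$ and a large $K$ such that
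\begin{equation}\label{eq:constants}
(1+3/K)^2(C(\theta)-\eta)\leq(1-\zeta)\big((1-\zeta)C(\theta)-\zeta\big),
\end{equation}
and put
\[
E^+:=(1-\zeta)L,\qquad E^-:=\frac{s^2}{t^2}E^+,\qquad
\gamma:=\frac{\theta\zeta}2,\qquad c:=\frac{\min\{\theta,1-\theta\}}{10}.
\]
Let $M\geq\max\{3/\gamma,8/c\}$ be a large constant, to be fixed in Lemma~\ref{lem:count}, and let $J$ be the power of two with $L/(2M)<J\leq L/M$.
Implied constants may depend on these fixed parameters, but not on $W$, $b$ or $i$.
For later use, we allow $W$ to have \emph{at most} $n$ columns in Lemmas~\ref{lem:count} and~\ref{lem:tilt}.

For $w_i\neq0$, define
\[
N_i:=\frac{b_i}{\|w_i\|^2}+\sum_{j\neq i}g_{ij}x_j.
\]
This is independent of $x_i$.
Feature $i$ is in error precisely when $x_i=0$ and $N_i>0$, or when $x_i=1$ and $N_i\leq-1$.
For $j\neq i$, call the entry $g_{ij}$ \emph{small} if $|g_{ij}|\leq1/J$, and \emph{large} otherwise.
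Put
\[
\Lambda_i(\sigma):=p\sum_{\text{small }g_{ij}}\psi(\sigma g_{ij}),
\qquad
I_i(\sigma):=\sigma\Lambda_i'(\sigma)-\Lambda_i(\sigma)=p\sum_{\text{small }g_{ij}}\varphi(e^{\sigma g_{ij}}-1).
\]
Let $\sigma_i^\pm$ be the largest $\sigma\in(0,KL]$ with $I_i(\pm\sigma)\leq E^\pm$, and put
\[
D_i^\pm:=\frac{E^\pm+\Lambda_i(\pm\sigma_i^\pm)}{\sigma_i^\pm}.
\]

\begin{definition}
An index $i$ with $w_i\neq0$ is \emph{light} if for every $h\in\{1,2,4,\ldots,J\}$,
\begin{equation}\label{eq:light}
p\cdot\#\{j\neq i:|g_{ij}|>1/h\}\leq he^{-cL/h},
\end{equation}
and it is \emph{heavy} otherwise.
An index is \emph{safe} if it is light and $D_i^++D_i^-\leq1+3/K$.
\end{definition}

\begin{lemma}\label{lem:count}
If $M$ is large enough, then for all large $n$, at most $(1-\zeta)n$ indices are safe.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:welch} to the $N$ safe columns with $E:=E^+/t^2$, $D:=1+3/K$ and $\sigma:=KL$.
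Let $\mathcal P$ consist of the pairs $i\neq j$ for which both $g_{ij}$ and $g_{ji}$ are small.
Then~\eqref{eq:row} holds because $\psi\geq0$.

It remains to estimate the omitted pairs.
Put $\hat g_{ij}:=\min\{1,|g_{ij}|\}$.
Since $c_{ij}^2=g_{ij}g_{ji}\leq1$, we have $|c_{ij}|\leq\max\{\hat g_{ij},\hat g_{ji}\}$.
If $g_{ij}$ is large and $h\geq1$ is the least power of two with $|g_{ij}|>1/h$, then $1\leq L\hat g_{ij}\leq2L/h$.
For light $i$, the bound $e^{-u}\leq6/u^3$ therefore gives
\[
p\sum_{\text{large }g_{ij}}(L\hat g_{ij})^3
\leq\sum_{h\in\{1,2,4,\ldots,J\}}\Big(\frac{2L}h\Big)^3he^{-cL/h}
\leq\frac{96J}{c^3}\leq\frac{96L}{c^3M}.
\]
After including the diagonal, the error term in Proposition~\ref{prop:welch} is at most $C_K\,pN\big(pL^3+L/(c^3M)\big)$, where $C_K$ depends only on $K$.
This is at most $\zeta pNL$ when $M$ and $n$ are large.
Thus,
\[
pNL\big((1-\zeta)C(\theta)-\zeta\big)\leq(1+3/K)^2d\leq(1+3/K)^2(C(\theta)-\eta)\,pnL,
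\]
and the result follows from~\eqref{eq:constants}.
\end{proof}

Next, we change measure.
Given a vector $a$ with $0\leq p(1+a_j)\leq1$ for all $j$, let $Q_a$ be the law under which the $x_j$ are independent with means $p(1+a_j)$.
Its density with respect to $\bP$ is
\[
R_a:=\prod_j\Big(1+a_j\frac{x_j-p}{1-p}\Big).
\]
For a light index $i$, define vectors $a_i^+$ and $a_i^-$ by
\begin{equation}\label{eq:tilt}
a_{ij}^\pm:=\begin{cases}
e^{\pm\sigma_i^\pm g_{ij}}-1&\text{if $g_{ij}$ is small},\\
-1&\text{if $g_{ij}$ is large},\\
0&\text{if }j=i.
\end{cases}
\end{equation}
These entries are bounded, since $|\sigma_i^\pm g_{ij}|\leq2KM$ when $g_{ij}$ is small.

\begin{lemma}\label{lem:tilt}
If $i$ is light but not safe, then at least one of the following holds:
\begin{itemize}
\item[(i)] under $Q_{a_i^+}$, with probability $1-o(1)$, we have $N_i>0$ and $R_{a_i^+}\leq n^{1-\gamma}$;
\item[(ii)] under $Q_{a_i^-}$, with probability $1-o(1)$, we have $N_i\leq-1$ and $R_{a_i^-}\leq n^{\theta-\gamma}$.
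\end{itemize}
\end{lemma}

\begin{proof}
Fix a sign, and write $a=a_i^\pm$ and $\sigma=\pm\sigma_i^\pm$.
All sums in this proof range over the small entries of row $i$.
On a bounded interval, $\varphi(e^z-1)$ is comparable to $z^2$, so
\begin{equation}\label{eq:variance}
p\sum_j(\sigma g_{ij})^2=O(I_i(\sigma))=O(L).
\end{equation}
By~\eqref{eq:light}, there are at most $J/p$ large entries, and the corresponding $x_j$ vanish under $Q_a$.
Hence
\[
\log R_a\leq\frac{2L}M+\sum_j\Big(x_j\sigma g_{ij}-(1-x_j)\frac{pa_j}{1-p}\Big).
\]
Under $Q_a$, this sum has mean $I_i(\sigma)+\sum_jp^2a_j^2/(1-p)\leq E^\pm+o(1)$ and variance $O(L)$.
By Chebyshev's inequality, $\log R_a\leq E^\pm+3L/M$ with probability $1-o(1)$.
This gives both bounds on $R_a$.

Put $\beta:=b_i/\|w_i\|^2+p\sum_jg_{ij}$.
Under $Q_a$, the variable $N_i$ has mean $\beta+\Lambda_i'(\sigma)$, and by~\eqref{eq:variance}, it has standard deviation $O(\sqrt L/|\sigma|)=o(D_i^\pm)$.
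Either $I_i(\sigma)=E^\pm$ or $|\sigma|=KL$, and in both cases
\[
\pm\Lambda_i'(\sigma)=\frac{I_i(\sigma)+\Lambda_i(\sigma)}{|\sigma|}\geq D_i^\pm-\frac1K.
\]
So with probability $1-o(1)$ under the respective laws,
\[
N_i\geq\beta+(1-o(1))D_i^+-\frac1K
\qquad\text{and}\qquad
N_i\leq\beta-(1-o(1))D_i^-+\frac1K.
\]
Since $D_i^++D_i^->1+3/K$, the first bound exceeds the second by more than $1$.
Therefore, the first is positive or the second is less than $-1$.
\end{proof}

For a heavy index $i$, choose $h$ at which~\eqref{eq:light} fails.
Then there is a set $T_i\not\ni i$ of size $\lceil he^{-cL/h}/(2p)\rceil$ on which the $g_{ij}$ have a common sign.
For large $n$, it satisfies
\begin{equation}\label{eq:heavy}
|g_{ij}|>1/h\quad(j\in T_i),\qquad
\tfrac12he^{-cL/h}\leq p|T_i|\leq h,\qquad
|T_i|\geq3h,\qquad h\leq cL/8.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:count}, it suffices to show that every index $i$ that is not safe is in error with probability at least $n^{-1+\gamma-o(1)}$.

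If $w_i=0$, then $\hat x_i$ is constant, and the error probability is at least $p$.

If $i$ is light, then Lemma~\ref{lem:tilt} gives $\bP\{N_i>0\}\geq\frac12n^{-1+\gamma}$ or $\bP\{N_i\leq-1\}\geq\frac12n^{-\theta+\gamma}$.
We multiply by $\bP\{x_i=0\}$ or $\bP\{x_i=1\}$, respectively.

If $i$ is heavy, consider the events that $T_i$ contains no active index and that it contains exactly $h$.
By~\eqref{eq:heavy}, their probabilities are at least $e^{-2h}$ and $(p|T_i|/h)^he^{-2h}$, both of which are at least $n^{-2c}$.
Condition on the coordinates outside $T_i$.
On the first event, $N_i$ takes a single value, and on the second, it differs from that value by more than $1$.
So one of the events forces $N_i\notin(-1,0]$.
The error probability is then at least $pn^{-2c}\geq n^{-1+\gamma}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(c)}\label{sec:c}

A large expected number of errors could be caused by a rare event on which many features fail together.
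We now exclude this possibility under~\eqref{eq:class}.
In this section, asymptotic estimates may also depend on the constant and the rate in~\eqref{eq:class}.

Rescale so that $\alpha=1$.
Then $\sum_i\|w_i\|^2\leq d\|W\|^2=O(n)$, so all but $\zeta n/2$ columns have $\|w_i\|=O(1)$.
Condition on the coordinates of $x$ belonging to the exceptional columns, absorb their contribution into the bias, and ignore their outputs.
Since our estimates are uniform in the bias, it suffices to treat the remaining dictionary.
We still call it $W$, and we put $G:=W^\top W$.
By Lemma~\ref{lem:count}, at least $\zeta n/2$ of its indices are not safe.
Also,
\begin{equation}\label{eq:norms}
1\leq G_{ii}=O(1),\qquad
\|G\|=O\Big(\frac1{pL}\Big),\qquad
\|G\circ G\|\leq\max_i\sum_jG_{ij}^2=O\Big(\frac1{pL}\Big).
\end{equation}

The next two lemmas show that no large family of features can share a change of measure.

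\begin{lemma}\label{lem:spread}
Suppose $\mathcal J$ is a set of at least $n^{\gamma/2}$ indices and $\Pi$ is an orthogonal projection of rank $q=O(L^2)$.
Then $\avg_{j\in\mathcal J}\|\Pi w_j\|^2=o(1)$.
\end{lemma}

\begin{proof}
We may assume $q\geq1$.
Denote the average by $v$, and put $m:=\lfloor\gamma L/(8\log L)\rfloor$ and $\mu_0:=\max\{\mu,1/L\}$.
The matrix $G$ is the sum of the Gram matrices of $(\Pi w_j)$ and $((I-\Pi)w_j)$.
By the binomial theorem and the Schur product theorem,
\[
\avg_{i,j\in\mathcal J}\ip{\Pi w_i}{\Pi w_j}^{2m}
\leq\avg_{i,j\in\mathcal J}G_{ij}^{2m}
\leq\mu_0^{2m}+\frac{L^{2m}}{|\mathcal J|}\leq2\mu_0^{2m}.
\]
The vectors $(\Pi w_j)^{\otimes m}$ span at most $\binom{q+m-1}m\leq(e(q+m)/m)^m$ dimensions.
By~\eqref{eq:welch} and Jensen's inequality, the left-hand side is at least $v^{2m}(e(q+m)/m)^{-m}$.
Thus, $v^2\leq2e\mu_0^2(q+m)/m=O(\mu_0^2L\log L)=o(1)$.
\end{proof}

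\begin{lemma}\label{lem:cluster}
Suppose $|\mathcal J|\geq n^{\gamma/2}$ and the vectors $(a_j)_{j\in\mathcal J}$ satisfy
\begin{equation}\label{eq:shape}
a_{jl}=\tau_jG_{jl}+e_{jl},\qquad
|\tau_j|=O(L),\qquad
|e_{jl}|=O\big(\min\{L|G_{jl}|,L^2G_{jl}^2\}\big).
\end{equation}
Then $p\|\avg_{j\in\mathcal J}a_j\|^2=o(L)$.
\end{lemma}

\begin{proof}
The first terms in~\eqref{eq:shape} average to $W^\top v$, where $v:=\avg_j\tau_jw_j$.
We have $\|v\|^2=O(L^2(\mu+1/|\mathcal J|))=o(L^2)$, so $p\|W^\top v\|^2=o(L)$.

For the remaining terms, fix $\varepsilon>0$ and put $\Sigma:=\avg_jw_jw_j^\top$, which has trace $O(1)$.
Split its spectral decomposition as $\Sigma'+\Sigma''$, where $\Sigma'$ contains the eigenvalues above $\varepsilon/L^2$.
Then $\|\Sigma''\|_F^2=O(\varepsilon/L^2)$.
Since $\Sigma'$ has rank $O(L^2/\varepsilon)$, Lemma~\ref{lem:spread} gives $\tr\Sigma'=o(1)$.
Put $u_l':=L^2w_l^\top\Sigma'w_l$ and $u_l'':=L^2w_l^\top\Sigma''w_l$, so that $u_l:=u_l'+u_l''=L^2\avg_jG_{jl}^2$.
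By~\eqref{eq:shape} and Cauchy--Schwarz,
\[
\Big(\avg_je_{jl}\Big)^2=O\big(\min\{u_l,u_l^2\}\big)=O\big(u_l'+(u_l'')^2\big).
\]
The Gram matrix of the matrices $w_lw_l^\top$ is $G\circ G$, and so~\eqref{eq:norms} gives
\[
p\sum_lu_l'\leq pL^2\|G\|\tr\Sigma'=o(L),
\qquad
p\sum_l(u_l'')^2\leq pL^4\|G\circ G\|\,\|\Sigma''\|_F^2=O(\varepsilon L).
\]
The last implied constant does not depend on $\varepsilon$, which was arbitrary.
\end{proof}

The vectors in~\eqref{eq:tilt} satisfy~\eqref{eq:shape} with $\tau_i=\pm\sigma_i^\pm/G_{ii}$.
This follows from Taylor's theorem for the small entries, and from $L|G_{ij}|\geq1$ for the large and diagonal entries.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
To each index $i$ that is not safe, we assign a vector $a_i$ with $a_{ii}=0$, a value $\xi_i\in\{0,1\}$, and an event $\mathcal E_i$ that does not depend on $x_i$.
These will satisfy $Q_{a_i}(\mathcal E_i)=1-o(1)$, and feature $i$ will be in error on $\mathcal E_i\cap\{x_i=\xi_i\}$.
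For light $i$, they are supplied by Lemma~\ref{lem:tilt}, with $\xi_i=0$ in case~(i) and $\xi_i=1$ in case~(ii).

Suppose $i$ is heavy.
In~\eqref{eq:heavy}, we now have $h>1/\mu\to\infty$.
By~\eqref{eq:norms}, the variable $N_i-\sum_{j\in T_i}g_{ij}x_j$ has variance $O(1/L)$.
We take $a_i$ to be supported on $T_i$.
If the mean of this variable lies outside $[-3/2,1/2]$, put $a_{ij}:=-1$ on $T_i$.
Otherwise, put $1+a_{ij}:=3h/(p|T_i|)\leq6e^{cL/h}$ on $T_i$.
In the latter case, with $Q_{a_i}$-probability $1-o(1)$, between $2h$ and $4h$ indices in $T_i$ are active, and they shift $N_i$ by more than $2$ in a fixed direction.
So in both cases, with $Q_{a_i}$-probability $1-o(1)$, the variable $N_i$ lies on a fixed side of $(-1,0]$ and
\[
R_{a_i}\leq(6e^{cL/h})^{4h}\leq n^{5c}\leq n^{\theta-\gamma}.
\]
This defines $\mathcal E_i$ and $\xi_i$.
Note that $|a_{ij}|\leq n^{o(1)}G_{ij}^2$ for all $j$.

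Call $i$ \emph{costly} if we used Lemma~\ref{lem:tilt}(i), and \emph{cheap} otherwise.
Let $\mathcal I$ be a set of at least $\zeta n/4$ indices of the same kind, and for $i\in\mathcal I$, define
\[
F_i:=R_{a_i}\frac{\mathbf 1\{x_i=\xi_i\}}{\bP\{x_i=\xi_i\}},
\qquad
X_i:=F_i\mathbf 1_{\mathcal E_i}.
\]
Then $\bE X_i=1-o(1)$, and $X_i>0$ implies an error.
By Cauchy--Schwarz, the probability of an error is at least $(\bE\sum_iX_i)^2/\bE(\sum_iX_i)^2$.
So it suffices to show, uniformly in $i\in\mathcal I$, that
\begin{equation}\label{eq:second}
\sum_{j\in\mathcal I}\bE X_iX_j\leq(1+o(1))|\mathcal I|.
\end{equation}

Observe that $F_i$ is the density $R_a$ obtained by changing the $i$th entry of $a_i$ to $-1$ or to $(1-p)/p$.
Also, $\bE R_aR_{a'}=\prod_l(1+pa_la_l'/(1-p))$.
For $i\neq j$, it follows that
\begin{equation}\label{eq:cross}
\bE X_iX_j\leq\bE F_iF_j\leq e^{2\Gamma_{ij}},
\qquad
\Gamma_{ij}:=p|\ip{a_i}{a_j}|+|a_{ij}|+|a_{ji}|.
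\end{equation}
By~\eqref{eq:norms}, \eqref{eq:shape} and our bound for heavy indices, the matrix with rows $(a_j)_{j\in\mathcal I}$ has norm at most $O(L)\|G\|+n^{o(1)}\|G\circ G\|\leq n^{o(1)}/p$.
Its entries satisfy $|a_{jl}|\leq n^{o(1)}|G_{jl}|$, so each of its rows and columns has squared norm at most $n^{o(1)}/p$.
Hence $\sum_j\Gamma_{ij}^2\leq n^{o(1)}/p$.
Call $j\neq i$ \emph{exceptional} if $\Gamma_{ij}>1/L$.
There are at most $n^{1-\theta+o(1)}$ such $j$.
By~\eqref{eq:cross}, the other $j\neq i$ contribute at most $(1+o(1))|\mathcal I|$ to~\eqref{eq:second}.
For both kinds of index, we have $X_i\leq n^{1-\gamma+o(1)}$, so the term $j=i$ contributes $o(n)$.
It remains to show that the exceptional $j$ contribute $o(n)$.

\medskip\noindent
\textbf{Case I:} The indices in $\mathcal I$ are cheap.
Then for $j\neq i$,
\[
\bE X_iX_j\leq n^{\theta-\gamma}\,\bE\bigg[\frac{\mathbf 1\{x_i=\xi_i\}}{\bP\{x_i=\xi_i\}}F_j\bigg]
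\leq n^{\theta-\gamma}(1+|a_{ji}|)\leq n^{\theta-\gamma+o(1)}.
\]
The exceptional $j$ therefore contribute at most $n^{1-\gamma+o(1)}$.

\medskip\noindent
\textbf{Case II:} The indices in $\mathcal I$ are costly.
By~\eqref{eq:cross}, the exceptional $j$ with $\Gamma_{ij}\leq\theta L/4$ contribute at most $n^{1-\theta/2+o(1)}$.
Let $\mathcal J$ consist of the remaining ones.
The entries in~\eqref{eq:tilt} are bounded, so $p|\ip{a_i}{a_j}|\geq\theta L/5$ for every $j\in\mathcal J$.
Suppose $|\mathcal J|\geq n^{\gamma/2}$, and put $\bar a:=\avg_{j\in\mathcal J}\operatorname{sign}(\ip{a_i}{a_j})\,a_j$.
Changing signs preserves~\eqref{eq:shape}, so Lemma~\ref{lem:cluster} gives $p\|\bar a\|^2=o(L)$.
Since $p\|a_i\|^2=O(L)$ by~\eqref{eq:norms} and~\eqref{eq:shape}, we get
\[
\theta L/5\leq p\ip{a_i}{\bar a}=o(L),
\]
which is impossible.
Thus, $|\mathcal J|<n^{\gamma/2}$.
Each $j\in\mathcal J$ contributes at most $n^{1-\gamma+o(1)}$, for a total of $o(n)$.
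This proves~\eqref{eq:second}.
\end{proof}

\end{document}
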